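# The Speed–Misadjustment Trade-Off of LMS with a Memoryless Symmetric Gain and Independent Gaussian Data, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The normalized LMS (NLMS) algorithm is one way of choosing the adaptation gain from the current input vector. We find the best way, up to absolute constants. The data are independent and Gaussian, with at least five weights and any nonsingular covariance. The gain is any fixed function of the current input that ignores the signs of its principal components, and it may depend on the covariance. For every allowed misadjustment $M$ we determine the largest mean-square convergence rate and construct a gain of that order. Apart from explicit logarithms, the rate grows successively as $M$, $M^{1/2}$, $M^{1/3}$ and $M^{1/4}$, and then saturates. If the eigenvalues are equal except for one, which is $K\ge1$ times the sum of the others, the best gain is faster than every NLMS by at least order $K^{1/10}$. Under a common misadjustment limit of at most one, the factor is at least of order $K^{1/3}$.**

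## I. Introduction

The gain of the least mean square (LMS) algorithm sets both its speed and its steady-state error. For independent Gaussian data and a constant gain, both are known exactly [1], [2]. The NLMS algorithm [3] makes the gain inversely proportional to the power of the current input vector. Bershad [4] analyzed it with emphasis on the steady state. Tarrab and Feuer [5] compared the two algorithms near their fastest settings, for white data and for data with one large eigenvalue. They found the NLMS to be faster and its misadjustment to be larger.

Behind that comparison lies a more basic question. If the gain may be chosen from the incoming vector, how much speed can be obtained, and how much misadjustment must be accepted in return?

The closest work we know is that of Douglas and Meng [6]. They optimized over gains that depend on the input power and, for independent input samples, arrived at an NLMS with a constant added to the denominator. Slock [7] studied the advantage of normalization for a simplified input model. Mean-square recursions for a given normalization are developed in [8], and formulas for NLMS moments appear in [9] and [10]. We know of no result that gives the order of the best possible performance for a general covariance.

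We determine that order here, for independent Gaussian data with at least five weights and for all memoryless gains with a natural sign symmetry. The upper and lower bounds differ by a factor that is independent of the covariance, the filter length and the misadjustment. A constant gain is nearly optimal unless at most four modes carry almost all the input power. When they do, the fastest LMS and the fastest NLMS are both far from the best speed.

The starting point is the factor $(\lambda/\lambda_1)^{1/2}$ in the moment formulas of [5]. It comes from rare inputs whose dominant component happens to be small. An optimal gain exploits these inputs much more strongly than the NLMS does. Using large steps for weak modes and small steps to repair strong ones is also the idea of Kelner *et al.* [11]. They use time-varying steps and averaged gradients on noise-free data. Such schemes lie outside our class and can be faster in that setting.

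Section II states the main theorem, and Section III derives the convergence conditions. The optimal gain is constructed in Section IV, and the matching upper bound is proved in Section V. Section VI makes the comparison with the LMS and the NLMS, and Section VII concludes.

## II. The LMS Algorithm with a Data-Dependent Gain

Given $n$-dimensional inputs $X_k$ and scalars $d_k$, consider

$$W_{k+1}=W_k+\mu(X_k)\,(d_k-W_k^TX_k)\,X_k. \tag{2.1}$$

A constant $\mu$ gives the LMS, and $\mu(X)=\beta/|X|^2$ gives the NLMS. Let $R=E\{X_kX_k^T\}$, let $W^*$ be the Wiener solution, and let $\epsilon^*$ be the minimal mean square error.

*Assumption 1:* The pairs $(X_k,d_k)$ are independent, identically distributed, zero mean and jointly Gaussian. Moreover $n\ge5$, $\epsilon^*>0$, and $R$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$.

We work in coordinates in which $R$ is diagonal. The entries of a generic input $X$ are then $\lambda_i^{1/2}z_i$, with independent standard Gaussian $z_i$.

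*Assumption 2:* The gain $\mu$ is a fixed measurable real function, which may depend on $R$, and $E\{\mu^2(1+|X|^4)\}<\infty$.

*Assumption 3:* The gain does not change when any $z_i$ is replaced by $-z_i$.

Assumption 3 holds for every rule $\mu(X;R)$ that is invariant under orthogonal changes of coordinates. In particular, it holds for every function of $|X|^2$.

Put $C_k=E\{(W_k-W^*)(W_k-W^*)^T\}$. The optimal error $d_k-X_k^TW^*$ is independent of $X_k$, so

$$C_{k+1}=\mathcal F C_k+\epsilon^*E\{\mu^2XX^T\},\qquad \mathcal FC=E\{(I-\mu XX^T)C(I-\mu XX^T)\}. \tag{2.2}$$

The *speed* $\gamma$ is one minus the spectral radius of $\mathcal F$. If $\gamma>0$, the slowest transient decays as $(1-\gamma)^k$, and the *misadjustment* is $M_s=\operatorname{tr}(RC_\infty)/\epsilon^*$. For $0<M\le\infty$, let $\gamma^*(M)$ be the supremum of $\gamma$ over all gains with $\gamma>0$ and $M_s\le M$.

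We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Let

$$\ell(x)=1+\max(0,\ln x),\qquad M_-=\min(M,1),\qquad M_+=\max(M,1).$$

Besides $\lambda_n$, the spectrum enters only through five tail sums and their ratios,

$$\tau_j=\sum_{i>j}\lambda_i\quad(0\le j\le4),\qquad K_j=\frac{\tau_{j-1}}{\tau_j}\quad(1\le j\le 4).$$

Define the thresholds

$$M_1=K_2^{2/3},\qquad M_2=M_1K_1^{4/5},\qquad M_3=M_2K_3^{4/7}$$

and the continuous function

$$\Phi(M)=\begin{cases}
K_1^{1/3}\,\ell(M_1)^{1/2}\,M, & M\le1,\\
K_1^{1/3}\,\ell(M_1/M)^{1/2}\,M^{1/2}, & 1\le M\le M_1,\\
K_1^{1/3}K_2^{1/9}\,M^{1/3}, & M_1\le M\le M_2,\\
K_1^{2/5}K_2^{1/6}\,M^{1/4}, & M_2\le M\le M_3,\\
K_1^{3/5}K_2^{1/3}K_3^{1/7}\,\ell\big(\min(M/M_3,K_4^{1/2})\big)^{1/2}, & M\ge M_3.
\end{cases} \tag{2.3}$$

**Theorem 2.1:** Under Assumptions 1–3, for every $0<M\le\infty$,

$$\gamma^*(M)\asymp\frac{\lambda_n}{\operatorname{tr}R}\,\Phi(M). \tag{2.4}$$

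For $M\le1$ and for $M=\infty$, this also holds without Assumption 3.

In particular, the largest speed of any memoryless gain is

$$\gamma^*(\infty)\asymp\frac{\lambda_n\,\ell(K_4)^{1/2}}{\tau_0^{2/5}\,\tau_1^{4/15}\,\tau_2^{4/21}\,\tau_3^{1/7}}. \tag{2.5}$$

The exponents in the denominator add to one. Thus the trace $\tau_0$, which limits the LMS, is replaced by a weighted geometric mean of four tail sums.

## III. Convergence of the Algorithm

Define

$$\alpha_i=E\{\mu z_i^2\},\qquad \alpha=\max_i\alpha_i,\qquad h_i=\lambda_iE\{\mu^2z_i^2\},\qquad G_{il}=\lambda_i\lambda_lE\{\mu^2z_i^2z_l^2\}.$$

For a nonempty index set $J$, write

$$\lambda_J=\sum_{i\in J}\lambda_i,\qquad \zeta_J=\frac1{\lambda_J}\sum_{i\in J}\lambda_iz_i^2.$$

By Assumption 3, the terms of (2.2) that are odd in some $z_i$ have zero mean. As in [5], the diagonal $\sigma_k$ of $C_k/\epsilon^*$ therefore obeys

$$\sigma_{k+1}=F\sigma_k+h,\qquad F=I-2\operatorname{diag}(\lambda_i\alpha_i)+G. \tag{3.1}$$

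*Observation 1:* The largest eigenvalue of $F$ is $1-\gamma$. Indeed, $F$ is symmetric and has nonnegative entries, since $F_{ii}=E\{(1-\mu\lambda_iz_i^2)^2\}$. The map $\mathcal F$ preserves the semidefinite order, so its spectral radius is the growth rate of $\mathcal F^kI$. This matrix is diagonal, with diagonal $F^k(1,\dots,1)^T$.

*Observation 2:* It follows that, for every vector $s$,

$$\gamma|s|^2\le2\sum_i\lambda_i\alpha_is_i^2-E\Big\{\mu^2\Big(\sum_i\lambda_is_iz_i^2\Big)^2\Big\}. \tag{3.2}$$

Suppose $\gamma>0$, and take $s$ to be the indicator of an index set. Then all $\alpha_i$ are positive, and

$$\gamma\le2\lambda_n\alpha_n,\qquad \lambda_JE\{\mu^2\zeta_J^2\}\le2E\{\mu\zeta_J\}. \tag{3.3}$$

*Observation 3:* Suppose $\gamma>0$, and put $\eta_i=\lambda_i(\sigma_\infty)_i$, so that $M_s=\sum_i\eta_i$. The steady state of (3.1) reads

$$\lambda_iE\Big\{\mu^2z_i^2\Big(1+\sum_l\eta_lz_l^2\Big)\Big\}=2\alpha_i\eta_i. \tag{3.4}$$

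Hence $M_s\le M$ implies

$$\lambda_JE\{\mu^2\zeta_J\}\le2M\max_{i\in J}\alpha_i. \tag{3.5}$$

These conditions are necessary. The next one is sufficient.

**Proposition 3.1:** Suppose that all $\alpha_i>0$, and that some $s_i>0$ and $0<\kappa\le1$ satisfy

$$E\Big\{\mu^2z_i^2\Big(1+\sum_l\lambda_ls_lz_l^2\Big)\Big\}\le\kappa s_i\alpha_i,\qquad i=1,\dots,n. \tag{3.6}$$

Then $\gamma\ge\min_i\lambda_i\alpha_i$ and $M_s\le\kappa\sum_i\lambda_is_i$.

*Proof:* Condition (3.6) says that $(Gs+h)_i\le\kappa\lambda_i\alpha_is_i$. Hence $(Fs)_i\le(1-\lambda_i\alpha_i)s_i$, which bounds the spectral radius of the nonnegative matrix $F$. Also $F(\kappa s)+h\le\kappa s$ entrywise. Iterating (3.1) from zero gives $\sigma_\infty\le\kappa s$. ∎

## IV. Construction of an Optimal Gain

We prove the lower bound in (2.4). The allowed misadjustment is split into four factors $m_j$, one for each ratio $K_j$. The factor $m_j$ buys a factor $\phi_j$ in speed. The factors are assigned in order of decreasing return:

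$$\begin{aligned}
m_2&=\min(M_+,\,M_1), & \phi_2&=[m_2\,\ell(M_1/m_2)]^{1/2},\\
m_1&=\min(M_+/m_2,\,K_1^{4/5}), & \phi_1&=(K_1m_1)^{1/3},\\
m_3&=\min(M_+/(m_1m_2),\,K_3^{4/7}), & \phi_3&=m_3^{1/4},\\
m_4&=\min(M_+/(m_1m_2m_3),\,K_4^{1/2}), & \phi_4&=\ell(m_4)^{1/2}.
\end{aligned}$$

Direct substitution gives $m_j\ge1$ and

$$\prod_jm_j\le M_+,\qquad M_-\prod_j\phi_j=\Phi(M),\qquad \phi_j\le K_j,\qquad \rho_j:=\frac{K_j\phi_j}{m_j}\ge m_j. \tag{4.1}$$

For $j=1,\dots,5$, with empty products equal to one, put

$$A_j=\frac{\phi_1\cdots\phi_{j-1}}{\tau_0},\qquad e_j=m_j\cdots m_4,\qquad w_j=\frac{\tau_{j-1}}{A_je_j}.$$

Then $e_j/e_{j+1}=m_j$ and $w_j/w_{j+1}=\rho_j$, so both sequences are nonincreasing. Let $\xi_j=z_j^2$ for $j\le4$, and let $\xi_5=1$. The gain is

$$\mu=cM_-\sum_{j=1}^5\frac{A_j}{I_j}\,\frac{\xi_j}{D},\qquad D=\Big(\sum_{j=1}^5w_j\xi_j\Big)\Big(\sum_{j=1}^5e_j\xi_j\Big),\qquad I_j=E\Big\{\frac{\xi_j^2}{D}\Big\}. \tag{4.2}$$

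It is bounded and uses only four principal components of $X$. Once its coefficients are fixed, an update costs $O(n)$ operations.

**Proposition 4.1:** For a sufficiently small absolute constant $c>0$, the gain (4.2) has $M_s\le M$ and $\gamma\gtrsim\lambda_n\Phi(M)/\tau_0$.

*Proof:* We first show that $I_j\gtrsim A_j^2$. Restrict the expectation to $1\le\xi_j\le4$ and $\xi_l\le1$ for $l\ne j$. This gives $I_j\gtrsim N_j$, where

$$N_j=\int_{[0,1]^{j-1}}\frac{dy}{\big(w_j+\sum_{l<j}w_ly_l^2\big)\big(e_j+\sum_{l<j}e_ly_l^2\big)},\qquad N_1=\frac1{w_1e_1}=A_1^2.$$

In $N_{j+1}$, restrict to $y_l\le y_j$ and substitute $y_j=t$ and $y_l=ty_l'$ for $l<j$. We obtain

$$N_{j+1}\ge Q_jN_j,\qquad Q_j=\int_0^1\frac{t^{j-1}\,dt}{(t^2+1/\rho_j)(t^2+1/m_j)}.$$

For $j=1,2,3,4$, restrict $t^2$ respectively to

$$\Big[0,\frac1{\rho_1}\Big],\qquad\Big[\frac1{2\rho_2},\frac1{m_2}\Big],\qquad\Big[\frac1{2m_3},\frac1{m_3}\Big],\qquad\Big[\frac1{2m_4},1\Big].$$

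Since $\rho_j\ge m_j$, this yields

$$Q_1\gtrsim m_1\rho_1^{1/2},\qquad Q_2\gtrsim m_2\,\ell(\rho_2/m_2),\qquad Q_3\gtrsim m_3^{1/2},\qquad Q_4\gtrsim\ell(m_4).$$

Now $m_1\rho_1^{1/2}=\phi_1^2$ and $\rho_2/m_2\ge M_1/m_2$. Thus $Q_j\gtrsim\phi_j^2$ in all four cases, and $I_j\gtrsim A_j^2$.

It follows from (4.2), with constants independent of $c$, that

$$E\{\mu\xi_j\}\ge cM_-A_j,\qquad E\{\mu^2D\}\le5c^2M_-^2\sum_j\frac{A_j^2}{I_j}\lesssim c^2M_-^2. \tag{4.3}$$

For each index $i$, let $j=\min(i,5)$ and $s_i=e_j/\tau_{j-1}$. Then $\alpha_i=E\{\mu\xi_j\}$. With $Z=\zeta_{\{5,\dots,n\}}$,

$$1+\sum_l\lambda_ls_lz_l^2\le(1+Z)\sum_{l=1}^5e_l\xi_l.$$

The variable $Z$ is independent of $z_1,\dots,z_4$. It has mean one, and $E\{z_i^2(1+Z)\}\le4$ for $i\ge5$. So the left side of (3.6) is at most

$$4E\Big\{\mu^2\xi_j\sum_le_l\xi_l\Big\}\le\frac{4E\{\mu^2D\}}{w_j}\lesssim c^2M_-^2A_js_i\le cM_-s_i\alpha_i.$$

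For small $c$, condition (3.6) holds with $\kappa=M_-/5$. Since $\sum_i\lambda_is_i\le\sum_je_j\le5M_+$, we get $M_s\le M_-M_+=M$.

It remains to bound the speed. For $j\le4$, (4.1) gives $\tau_{j-1}A_j\ge\tau_4A_5$. Also

$$\frac{\tau_{j-1}}{\lambda_j}\le4+\frac{\tau_4}{\lambda_j}\le\frac{5\tau_4}{\lambda_n}.$$

Hence $\lambda_jA_j\ge\lambda_nA_5/5$. By Proposition 3.1 and (4.3),

$$\gamma\ge\frac c5M_-\lambda_nA_5=\frac c5\,\frac{\lambda_n}{\tau_0}\,\Phi(M).\qquad∎$$

## V. Upper Bound on the Speed of Convergence

Fix any gain with $\gamma>0$ and $M_s\le M$. Rescale the input and the gain so that $\tau_0=1$. By (3.3), it suffices to prove $\alpha\lesssim\Phi(M)$.

The necessary conditions of Section III will produce positive random variables $D$ with $E\{\mu^2D\}\lesssim1$. For any such $D$ and any $\xi$, the Cauchy–Schwarz inequality gives

$$(E\{\mu\xi\})^2\lesssim E\{\xi^2/D\}. \tag{5.1}$$

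The right side is estimated by the following lemma, proved in the Appendix.

**Lemma 5.1:** Let $\zeta_j=\zeta_{J_j}$ for at most five disjoint sets $J_j$. Let $D=\sum_jD_j$, where each $D_j$ has one of the forms below, with its own parameters $u>0$ and $\eta\ge1$. Attach to each term the listed *knots*, counted with multiplicity.

| $D_j$ | knots |
|---|---|
| $u\zeta_j^2$ | $u$ |
| $u(\zeta_j^2+\zeta_j/\eta)$ | $u,\ u/\eta^2$ |
| $u\zeta_j$ | $u,\ u$ |

a) If five of the knots are respectively $\gtrsim p_1,\dots,p_5>0$, then for every $i$,

$$E\{(1+z_i^4)/D\}\lesssim(p_1p_2p_3p_4)^{-1/4}\,\ell(p_4/p_5).$$

b) If $D_j\ge u\zeta_j^2$, and $q\le3$ knots of the other terms are respectively $\gtrsim p_1,\dots,p_q>0$, then

$$E\{\zeta_j^2/D\}\lesssim u^{q/4-1}(p_1\cdots p_q)^{-1/4}.$$

We also need two elementary facts. Since $z^re^{-z^2/2}$ is bounded, for $P,Q>0$ we have

$$E\{z_1^r/(Pz_1^2+Q)\}\lesssim(PQ)^{-1/2},\qquad r=0,2,4. \tag{5.2}$$

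Since $\ell(yK)\le\ell(K)+y$ for $y,K>0$,

$$y^2\lesssim\ell(yK)\quad\text{implies}\quad y^2\lesssim\ell(K). \tag{5.3}$$

### A. A Bound Valid for Every Misadjustment

For $j=1,\dots,5$, let $J_j$ consist of the indices $j,j+5,j+10,\dots$ up to $n$. If $\lambda_2\ge\tau_1/8$, replace the first two sets by $J_1=\{1\}$ and $J_2=\{2\}$. In either case the ordering of the eigenvalues gives $\lambda_{J_j}\ge\tau_{j-1}/9$. Put

$$\zeta_j=\zeta_{J_j},\qquad a_j=E\{\mu\zeta_j\}\in(0,\alpha],\qquad u_j=\tau_{j-1}/a_j.$$

By (3.3), $u_jE\{\mu^2\zeta_j^2\}\le18$. In particular $a_1^2\le E\{\mu^2\zeta_1^2\}\le18a_1$, so $a_1\lesssim1$. Therefore

$$D_0=\zeta_1^2+\sum_{j=2}^5u_j\zeta_j^2\qquad\text{satisfies}\qquad E\{\mu^2D_0\}\lesssim1.$$

Whenever $D$ is as in Lemma 5.1 and $E\{\mu^2D\}\lesssim1$, inequality (5.1) turns the two parts of the lemma into

$$\alpha^2\lesssim(p_1p_2p_3p_4)^{-1/4}\,\ell(p_4/p_5) \tag{5.4}$$

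and, if $D_j\ge u_j\zeta_j^2$,

$$u_j\gtrsim(\tau_{j-1}^8\,p_1\cdots p_q)^{1/(q+4)}. \tag{5.5}$$

Apply (5.5) to $D_0$ for $j=2,3,4$ in turn, each time using the knots of the preceding terms. This gives

$$u_2\gtrsim K_1^{-8/5},\qquad u_3\gtrsim M_2^{-2},\qquad u_4\gtrsim M_3^{-2}. \tag{5.6}$$

Next apply (5.4) with

$$p=(1,\ K_1^{-8/5},\ M_2^{-2},\ M_3^{-2},\ \tau_4/\alpha).$$

Since $\Phi(M_3)=\tau_3M_3^2$, the result is $y^2\lesssim\ell(yK_4)$ for $y=\alpha/\Phi(M_3)$. By (5.3),

$$\alpha\lesssim\Phi(M_3)\,\ell(K_4)^{1/2}\asymp\Phi(\infty). \tag{5.7}$$

From now on $M$ is finite.

### B. Case 1: $\lambda_2<\tau_1/8$

Here $\tau_4\ge\tau_1/2$, so $K_2,K_3,K_4\le2$ and

$$\Phi(M)\asymp M_-\min\big((K_1M_+)^{1/3},\,K_1^{3/5}\big).$$

In view of (5.7), it is enough to prove $\alpha^3\lesssim K_1M_-^3M_+$.

Let $\zeta=\zeta_{\{2,\dots,n\}}$ and $\xi=\min(\zeta,\zeta^2)$. The coefficients of $\zeta$ are at most $1/8$ and add to one. Concavity of the logarithm gives $E\{e^{-t\zeta}\}\le(1+t/4)^{-4}$. Inserting a factor $z_i^4$ multiplies this bound by at most three. Integration against $(1+t)\,dt$ then gives $E\{(1+z_i^4)/\xi\}\lesssim1$.

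By (3.3) and (3.5), $\tau_1E\{\mu^2\xi\}\le2M_-\alpha$. Thus (5.1) gives

$$\alpha\lesssim M_-/\tau_1. \tag{5.8}$$

Furthermore, $\alpha_1^2$ is bounded by both $E\{\mu^2z_1^4\}$ and $E\{\mu^2z_1^2\}$. So (3.3) and (3.5) imply $\lambda_1\alpha_1\le2M_-$, and then $\lambda_1^2E\{\mu^2z_1^2\}\le4MM_-$. We may therefore use (5.1) with

$$D=\frac{\lambda_1^2z_1^2}{MM_-}+\frac{\tau_1\xi}{M_-\alpha}.$$

Integrating first over $z_1$ by (5.2), we find $\alpha^4\lesssim MM_-^2\alpha/(\lambda_1^2\tau_1)$. Combined with (5.8), this yields

$$\alpha^3\lesssim\frac{M_-^3M_+}{\tau_1\max(\lambda_1,\tau_1)^2}\le4K_1M_-^3M_+.$$

### C. Case 2: $\lambda_2\ge\tau_1/8$

Now $\zeta_1=z_1^2$ and $\zeta_2=z_2^2$. The decisive point is that the steady-state error of the second mode acts as extra noise for the first.

Suppose first that $M\ge1$, and put $\eta=\max(1,\eta_2)\le M$. Equation (3.4) for $i=1,2$ gives

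$$E\{\mu^2\zeta_1(1+\eta_2\zeta_2)\}\lesssim M,\qquad u_2E\{\mu^2\zeta_2\}\lesssim\eta. \tag{5.9}$$

Hence (5.4) and (5.5) apply to $D=D_0+\zeta_1/M+u_2\zeta_2/\eta$, whose knots are

$$1,\quad M^{-2},\quad u_2,\quad u_2/\eta^2,\quad u_3,\quad u_4,\quad u_5.$$

We claim that

$$u_2\gtrsim U:=K_1^{-4/3}(\eta/M)^{1/3}. \tag{5.10}$$

If $\eta=1$, this is (5.5) with the knots $1$ and $M^{-2}$. Otherwise $\eta=\eta_2$, and (5.9), (5.1) and (5.2) give

$$a_2^2\lesssim E\Big\{\frac{\zeta_2^2}{\eta\zeta_1\zeta_2/M+u_2\zeta_2^2}\Big\}\lesssim\Big(\frac M{\eta u_2}\Big)^{1/2}.$$

Substituting $a_2=\tau_1/u_2$ proves (5.10).

Put $Y=(K_1M)^{1/3}\eta^{1/6}$. We go through the ranges of $M$.

*1) $1\le M\le M_2$ and $\eta\le M_1$.* Use (5.4) with

$$p=(1,\ M^{-2},\ U,\ U/\eta^2,\ \tau_2/\alpha).$$

It gives $y^2\lesssim\ell\big(y(M_1/\eta)^{3/2}\big)$ for $y=\alpha/Y$. By (5.3),

$$\alpha\lesssim(K_1M)^{1/3}\,\eta^{1/6}\,\ell(M_1/\eta)^{1/2}. \tag{5.11}$$

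Let $\eta'=\min(M,M_1)\ge\eta$. We have $\ell(M_1/\eta)\le\ell(M_1/\eta')\,\ell(\eta'/\eta)$, and $x^{-1/3}\ell(x)$ is bounded for $x\ge1$. So $\eta$ may be replaced by $\eta'$ in (5.11), and the right side becomes $\Phi(M)$.

*2) $1\le M\le M_2$ and $\eta>M_1$.* Then $M>M_1$. Put $x=\eta/M_1$, so that $Y^2=x^{1/3}\Phi(M)^2$. By (5.5),

$$u_3\gtrsim(\tau_2^8M^{-2}U)^{1/7}=x^{12/7}U/\eta^2.$$

Use (5.4) with

$$p=(1,\ M^{-2},\ U,\ x^{12/7}U/\eta^2,\ U/\eta^2).$$

The result is

$$\alpha^2\lesssim Y^2x^{-3/7}\ell(x)=\Phi(M)^2x^{-2/21}\ell(x)\lesssim\Phi(M)^2.$$

*3) $M_2\le M\le M_3$.* Put $x=\max(1,\eta K_1^{4/5}/M)$. By (5.6) and (5.10), $u_2\gtrsim x^{1/3}K_1^{-8/5}$ and $u_2/\eta^2\gtrsim(xM)^{-2}$. Use (5.4) with

$$p=(1,\ x^{1/3}K_1^{-8/5},\ M_2^{-2},\ M^{-2},\ (xM)^{-2}).$$

This gives $\alpha^2\lesssim\Phi(M)^2x^{-1/12}\ell(x)\lesssim\Phi(M)^2$.

*4) $M\ge M_3$.* Use (5.4) with

$$p=(1,\ K_1^{-8/5},\ M_2^{-2},\ M_3^{-2},\ M^{-2}).$$

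Then $\alpha^2\lesssim\Phi(M_3)^2\,\ell(M/M_3)$. Together with (5.7), this gives $\alpha\lesssim\Phi(M)$.

*5) $M\le1$.* Here we use only the following consequences of (3.5):

$$E\{\mu^2\zeta_1\}\lesssim Ma_1,\qquad \tau_1E\{\mu^2\zeta_2\}\lesssim Ma_2,\qquad \tau_2E\{\mu^2\zeta_3\}\lesssim M\alpha.$$

Replacing $\mu$ by $\mu/M$ reduces them to the case $M=1$. Since $\Phi(M)=M\Phi(1)$, it suffices to deduce $\alpha\lesssim\Phi(1)$ from them in that case.

From $a_1^2\le E\{\mu^2\zeta_1\}$ we get $a_1\lesssim1$. Hence

$$D=\zeta_1+u_2\zeta_2+(\tau_2/\alpha)\zeta_3$$

satisfies $E\{\mu^2D\}\lesssim1$. By (5.1) and (5.2), $a_2^2\lesssim u_2^{-1/2}$, which is (5.10) with $M=\eta=1$. The knots of $D$ thus allow $p=(1,1,U,U,\tau_2/\alpha)$. The calculation in 1) gives $\alpha\lesssim\Phi(1)$.

This proves (2.4) under Assumptions 1–3.

### D. Gains Without Symmetry

Only the upper bounds need to be reconsidered. The map $\mathcal F$ is always self-adjoint for the trace inner product, and its Rayleigh quotient at $\operatorname{diag}(s)$ gives (3.2). Subsection A used nothing else about the gain. This settles $M=\infty$.

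For $M\le1$, let $B=E\{\mu zz^T\}$, $b=R^{1/2}BR^{1/2}$ and $C=C_\infty/\epsilon^*$. The steady state of (2.2) implies $bC+Cb\succeq E\{\mu^2XX^T\}$. Sum the diagonal entries over $J$, and let $P_J$ be the coordinate projection on $J$. We obtain

$$\lambda_JE\{\mu^2\zeta_J\}\le2\operatorname{tr}(P_JBR^{1/2}CR^{1/2})\le2M\|P_JB\|.$$

Redefine $\alpha$ as the operator norm of $B$, and $\alpha_1,\alpha_2$ as the lengths of its first two rows. In Case 2, set $a_1=\alpha_1$ and $a_2=\alpha_2$. The instances of (3.5) used for $M\le1$ then remain valid, and so does $\gamma\le2\lambda_n\alpha$. Bessel's inequality gives $\alpha_1^2\le E\{\mu^2z_1^2\}$.

Each $D$ used above is even in every $z_i$. So for a unit vector $v$,

$$E\Big\{\frac{(v^Tz)^4}D\Big\}\le3\max_iE\Big\{\frac{z_i^4}D\Big\},\qquad E\Big\{\frac{z_2^2(v^Tz)^2}D\Big\}\le\max_iE\Big\{\frac{z_2^2z_i^2}D\Big\}.$$

For the $D$ of 5), the last quantity is $\lesssim u_2^{-1/2}$ by (5.2). Thus (5.1) gives the same estimates for the redefined $\alpha$ and $a_2$. The arguments for $M\le1$ in both cases go through, and Theorem 2.1 is proved. ∎

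## VI. Performance Comparison with the LMS and NLMS Algorithms

### A. General Covariance

**Proposition 6.1:** Under Assumption 1, let $\gamma_{\rm LMS}(M)$ and $\gamma_{\rm NLMS}(M)$ be the best speeds of the two algorithms subject to $M_s\le M$. Then

$$\gamma_{\rm LMS}(M)\asymp\frac{\lambda_n}{\tau_0}\min(M,1),\qquad \gamma_{\rm NLMS}(M)\lesssim\frac{\lambda_n}{\tau_0}\min\big(M,\,K_1^{1/2}\ell(K_2)\big). \tag{6.1}$$

*Proof:* For constant $\mu$, (3.3) and (3.5) give $\gamma\le2\mu\lambda_n$ and $\mu\tau_0\le2M_-$. Conversely, Proposition 3.1 applies with $\mu=M_-/(4\tau_0)$, $s_i=1/\tau_0$ and $\kappa=M_-$.

For the NLMS, put

$$g=E\{|X|^{-2}\},\qquad c_i=E\{z_i^2/|X|^2\},\qquad H_i=\lambda_iE\{z_i^2/|X|^4\}.$$

Then $\sum_iH_i=g$ and $\sum_i\lambda_ic_i=1$. Gaussian integration by parts gives $c_i=g-2H_i\le g$. By (3.3), $0<\beta\le2$ and $\gamma\le2\beta\lambda_ng$. Some $c_i$ is at most $1/\tau_0$, so (3.4) yields

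$$M_s\ge\frac\beta2\sum_i\frac{H_i}{c_i}\ge\frac\beta2\max\Big(1,\frac{\tau_0g-1}2\Big)\ge\frac{\beta\tau_0g}6.$$

Hence $\gamma\le(\lambda_n/\tau_0)\min(12M,4\tau_0g)$.

Finally, $|X|^2\gtrsim\tau_0\zeta_1+\tau_1\zeta_2+\tau_2\zeta_3$ for the sets of Section V-A. Lemma 5.1 a) therefore gives $\tau_0g\lesssim K_1^{1/2}\ell(K_2)$. ∎

Comparing (6.1) with Theorem 2.1 has three consequences for any family of covariances.

1. The LMS is within a bounded factor of the optimum for all $M$ if and only if $\tau_0/\tau_4$ is bounded.
2. The LMS is within a bounded factor of the optimum for $M\le1$ if and only if $\tau_0/\tau_2$ is bounded.
3. If $\tau_0/\tau_4\to\infty$, then $\gamma^*(\infty)/\gamma_{\rm NLMS}(\infty)\to\infty$.

As an example, let $\lambda_1=\cdots=\lambda_r=K\tau_r$ with $K\ge1$, and let the remaining eigenvalues be equal. The table gives the order of the largest speed, in units of $1/(n-r)$.

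| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| LMS | $K^{-1}$ | $K^{-1}$ | $K^{-1}$ | $K^{-1}$ |
| NLMS, at most | $K^{-1/2}$ | $K^{-1}\ell(K)$ | $K^{-1}$ | $K^{-1}$ |
| best gain | $K^{-2/5}$ | $K^{-2/3}$ | $K^{-6/7}$ | $K^{-1}\ell(K)^{1/2}$ |

### B. One Large Eigenvalue

Consider the second special case of [5], in which $\lambda_2=\cdots=\lambda_n=\lambda$. Put $\tau=(n-1)\lambda$, and suppose $K=\lambda_1/\tau\ge1$. Theorem 2.1 becomes

$$\gamma^*(M)\asymp\frac{M_-\delta}{n-1},\qquad \delta=\min\big(M_+^{1/3}K^{-2/3},\,K^{-2/5}\big). \tag{6.2}$$

For $M\le1$, this exceeds both speeds in (6.1) by at least order $K^{1/3}$. If the filter is long or $M$ is large, a threshold on the input power attains (6.2), and no eigenvector is needed.

**Proposition 6.2:** In this case, suppose $(n-1)M_+^{4/3}\ge K^{2/3}$. For a sufficiently small absolute constant $c>0$, the two-level gain

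$$\mu(X)=cM_-\Big(\frac1{\lambda_1}+\frac1\tau\,\mathbf 1\{|X|^2\le\tau+3\lambda_1\delta^2\}\Big) \tag{6.3}$$

has $M_s\le M$ and $\gamma\asymp\gamma^*(M)$.

*Proof:* Let $\Omega$ be the event in (6.3), and let $Z=(n-1)^{-1/2}\sum_{i\ge2}(z_i^2-1)$. Then $Z$ is independent of $z_1$, with $E\{Z^2\}=2$ and $E\{Z^4\}\le60$. The hypothesis gives $\tau/\sqrt{n-1}\le\lambda_1\delta^2$, so

$$\{z_1^2\le\delta^2,\ Z\le2\}\subset\Omega\subset\{z_1^2\le\delta^2(3+|Z|)\}.$$

We have $\Pr\{Z\le2\}\ge1/2$ and $\Pr\{|z_i|\ge1/4\}\ge3/4$. Hence

$$\alpha_1\ge cM_-/\lambda_1,\qquad \alpha_i\gtrsim cM_-\delta/\tau\quad(i\ge2).$$

Put $\nu=K^2\delta^3$, so that $1\le\nu\le M_+$ and $\nu\delta^2\le1$. Take $s_1=\nu/\lambda_1$ and $s_i=1/\tau$ for $i\ge2$. Then

$$1+\sum_l\lambda_ls_lz_l^2\le2+\nu z_1^2+|Z|,$$

which is $\lesssim1+|Z|$ on $\Omega$. Up to an absolute constant, the left side of (3.6) is therefore at most

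$$c^2M_-^2\Big(\frac\nu{\lambda_1^2}+\frac{\delta^3}{\tau^2}\Big)\quad(i=1),\qquad c^2M_-^2\Big(\frac\nu{\lambda_1^2}+\frac\delta{\tau^2}\Big)\quad(i\ge2).$$

Since $\nu/\lambda_1^2=\delta^3/\tau^2$, both are $\lesssim cM_-s_i\alpha_i$. For small $c$, Proposition 3.1 applies with $\kappa=M_-/2$. It gives $M_s\le M_-(\nu+1)/2\le M$ and $\gamma\gtrsim M_-\delta/(n-1)$. ∎

*Remark:* For $M\ge K^{4/5}$, the equivalent NLMS coefficient $\mu(X)|X|^2$ of (6.3) reaches order $K^{1/5}$. For large $K$ this is far outside the interval $(0,2)$ of [5]. Individual updates then amplify the weight error, but they are rare enough to preserve mean-square stability.

## VII. Conclusion

For independent Gaussian data with at least five weights, we have determined the trade-off between speed and misadjustment for memoryless symmetric gains, up to absolute constants. A data-dependent gain improves on a constant one by an unbounded factor exactly when four modes or fewer carry almost all the input power. At misadjustment at most one, the corresponding number is two. In both situations an optimal gain also improves on the NLMS by an unbounded factor.

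The constants have not been optimized, so we make no numerical claim for moderate eigenvalue spreads. The optimal gains require information about $R$, whereas the NLMS is stable without it. For $1<M<\infty$, the upper bound is established under the symmetry assumption. Gains that depend on time, on past data or on the error are not covered.

## Appendix

We prove Lemma 5.1. Let $\Pr$ denote either the original probability measure or the one with density $z_i^4/3$ relative to it. Under both, the $\zeta_j$ are independent.

Write $\zeta_j=\sum_lc_lz_l^2$, where $c_l\ge0$ and $\sum_lc_l=1$. Under the original measure,

$$E\{e^{-t\zeta_j}\}=\prod_l(1+2tc_l)^{-1/2}\le(1+2t)^{-1/2}.$$

The change of measure can only turn one exponent $-1/2$ into $-5/2$, so the bound persists. Markov's inequality with $t=1/\varepsilon$ gives

$$\Pr\{\zeta_j\le\varepsilon\}\le2\varepsilon^{1/2}.$$

For each of the three forms of $D_j$, it follows that

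$$\Pr\{D_j\le t\}\le2\prod_{p}\min(1,t/p)^{1/4}, \tag{A.1}$$

where $p$ runs over the knots of $D_j$. For the second form, use $\zeta_j\le(t/u)^{1/2}$ when $u/\eta^2\le t\le u$, and $\zeta_j\le t\eta/u$ when $t\le u/\eta^2$.

*Part a):* Decreasing $p_5$ if necessary, assume $p_5\le p_4$. By independence and (A.1),

$$\Pr\{D\le t\}\lesssim\frac{t^{3/4}}{(p_1p_2p_3)^{1/4}}\min(1,t/p_4)^{1/4}\min(1,t/p_5)^{1/4}.$$

The mean of $1/D$ is $\int_0^\infty t^{-2}\Pr\{D\le t\}\,dt$. Splitting the integral at $p_5$ and $p_4$ bounds it by an absolute constant times

$$(p_1p_2p_3p_4)^{-1/4}\,\big(8+\ln(p_4/p_5)\big).$$

This holds under both measures, which proves a).

*Part b):* Use the original measure, and let $D'=D-D_j$. By (A.1),

$$\Pr\{D'\le t\}\lesssim t^{q/4}(p_1\cdots p_q)^{-1/4}.$$

Since $q\le3$, for every $v>0$ we have

$$E\Big\{\frac1{D'+v}\Big\}=\int_0^\infty\frac{\Pr\{D'\le t\}}{(t+v)^2}\,dt\lesssim v^{q/4-1}(p_1\cdots p_q)^{-1/4}.$$

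Condition on $\zeta_j$, put $v=u\zeta_j^2$, and multiply by $\zeta_j^2$. The remaining factor $E\{\zeta_j^{q/2}\}$ is bounded because $E\{\zeta_j^2\}\le3$. ∎
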